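# Unification in the Description Logic $\mathcal{EL}$ Is Complete for Nondeterministic Quadratic Time with Boolean Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baader and Morawska showed that unification in $\mathcal{EL}$ is NP-complete, using an algorithm that guesses quadratically many bits. We determine how far this algorithm can be improved. Without any complexity-theoretic assumption, we prove that, for some constant $c$, no nondeterministic random access machine decides $\mathcal{EL}$-unification in time $O(n^2/\log^c n)$. One role name and one concept constant suffice. If a product of Boolean $k\times k$ matrices is charged $k^2$ steps, then the exponent 2 is exact, and the problem is complete for nondeterministic quadratic time under almost linear reductions. The optimal time exponent of a translation into SAT therefore lies between 2 and the matrix multiplication exponent $\omega$. With unboundedly many constants, we also construct solvable problems whose unifiers all need acyclic TBoxes of almost quadratic size. Finally, under the Exponential Time Hypothesis, the bound $2^{O(k^2)}n^{O(1)}$ for flat problems with $k$ atoms cannot be improved to $2^{o(k^2)}n^{O(1)}$.

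## 1. Introduction

The description logic $\mathcal{EL}$ builds concept terms from concept names using conjunction, existential restriction, and the top concept. It underlies several large medical ontologies, in which the same notion may well be entered twice in different forms. For instance,

$$\mathsf{Patient}\sqcap\exists\,\mathsf{finding}.\mathsf{Broken\_leg}\qquad\text{and}\qquad \mathsf{Patient}\sqcap\exists\,\mathsf{finding}.(\mathsf{Fracture}\sqcap\exists\,\mathsf{site}.\mathsf{Leg})$$

become equivalent once $\mathsf{Broken\_leg}$ is suitably defined. Unification, introduced for description logics by Baader and Narendran [7], asks whether such definitions exist.

Baader and Morawska [5] proved that $\mathcal{EL}$-unification is NP-complete. Hardness is inherited from matching [18]. For the upper bound, they guess a set of atoms of the input for every variable. On an input of length $n$, this is a table of $O(n^2)$ bits, which describes a candidate unifier as an acyclic TBox. Their later translation into SAT [6] has cubically many clauses. The NP upper bound has since been extended to cycle-restricted TBoxes [3] and to dismatching [4]. To our knowledge, nothing in this line of work excludes a nondeterministic algorithm, or a translation into SAT, that runs in linear time.

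We show that both are impossible: $\mathcal{EL}$-unification requires nondeterministic time $n^2/\log^{O(1)}n$. The bound is unconditional, holds for random access machines, and places no restriction on space. No superlinear bound of this kind is known for SAT.

We also identify the class for which the problem is complete. Consider nondeterministic machines that may multiply Boolean $k\times k$ matrices at cost $k^2$. Such a machine decides $\mathcal{EL}$-unification in time $O(n^2)$, using two products. Conversely, every quadratic-time computation of such a machine, with any number of products of any sizes, translates in time $n^{1+o(1)}$ into one unification problem. Thus $\mathcal{EL}$-unification has translations into SAT with time exponent arbitrarily close to $\omega$. Exponents arbitrarily close to 2 are achievable if and only if the product instruction can be eliminated from all these computations with arbitrarily small loss in the exponent.

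Two further results concern the guessed table itself, and both use an unbounded number of constants. Unifiers may need acyclic TBoxes of size $n^2/\log^{O(1)}n$, even if auxiliary definitions are allowed. Under the Exponential Time Hypothesis, trying all tables for a flat problem is optimal in terms of the number of atoms, up to a constant factor in the exponent.

Our time bounds follow the established route of combining an efficient reduction with a hierarchy theorem. Grandjean [14] used it to obtain a slightly superlinear bound, on deterministic Turing machines, for an NP-complete problem on automata. It has also given polynomial bounds for pebble games [1] and, recently, a quadratic bound for pushdown reachability on multitape Turing machines [8]. Spreading an address over the factors of a product is familiar from the product homomorphism problem [12]. Other borrowed tools are credited where they are used.

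Section 2 fixes the definitions. Section 3 shows that $\mathcal{EL}$ can express certain systems of set constraints, and Section 4 encodes computations in these systems. The main results are proved in Section 5. Sections 6 and 7 treat the size of unifiers and exhaustive search, and Section 8 restates the main results for semilattices with monotone operators.

## 2. Unification in $\mathcal{EL}$ and models of computation

We write $[a]=\{0,\dots,a-1\}$ and $\tilde O(f)=f\cdot\log^{O(1)}f$. Bitwise exclusive or is denoted by $\oplus$. The length $n$ of an input is measured in bits.

### 2.1. Concept terms and unifiers

*Concept terms* are formed from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. Subsumption $\sqsubseteq$ and equivalence $\equiv$ have their usual meaning [5]. An *atom* is a concept name or an existential restriction. Every term is equivalent to the conjunction of its top-level atoms, the empty conjunction being $\top$.

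**Lemma 2.1** ([18]; [5, Section 3]). *A conjunction of atoms is subsumed by an atom $D$ iff one of its conjuncts is. For atoms $C,D$, we have $C\sqsubseteq D$ iff they are the same concept name, or $C=\exists r.C'$ and $D=\exists r.D'$ with $C'\sqsubseteq D'$.*

Concept names are divided into *variables* and *constants*, and a term without variables is *ground*. A *unification problem* $\Gamma$ is a finite set of equations $C\equiv^?D$. A *unifier* is a substitution $\sigma$ of terms for variables such that $\sigma(C)\equiv\sigma(D)$ for all these equations. *$\mathcal{EL}$-unification* is the problem of deciding whether a unifier exists. We abbreviate $C\sqcap D\equiv^?C$ by $C\sqsubseteq^?D$.

A problem is *flat* if the argument of each existential restriction is a concept name or $\top$. Introducing variables for subterms makes a problem flat. This preserves solvability and increases the number of symbols by a constant factor. The *atoms of* $\Gamma$ are the atoms that occur in it as subterms.

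An *assignment* $S$ for a flat problem gives each variable $X$ a set $S_X$ of non-variable atoms of $\Gamma$. It is *acyclic* if the relation "$Y$ occurs in $S_X$" has no cycle. In this case the recursion $\sigma_S(X)=\bigsqcap_{E\in S_X}\sigma_S(E)$ defines a ground substitution.

**Theorem 2.2** ([5, Section 5]). *A flat problem is solvable iff $\sigma_S$ is a unifier for some acyclic assignment $S$.*

### 2.2. Machines

A *machine* is a nondeterministic random access machine with a fixed number of registers and words of $O(\log n)$ bits. It has the usual arithmetic, Boolean, comparison, load and store instructions, and it can guess a word. An *mm-machine* can also multiply two Boolean $k\times k$ matrices held in its memory, for any $k$, at cost $k^2$.

A language is accepted in time $O(T)$ if exactly its members have accepting runs, and each member of length $n$ has one of cost $O(T(n))$. This defines the classes $\mathrm{NTIME}(T)$ and $\mathrm{NTIME}^{\mathrm{mm}}(T)$. Reductions are deterministic many-one reductions and do not use the product instruction.

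We use three standard facts about polynomially bounded, time-constructible bounds $T(n)\ge n$.

- Machines simulate nondeterministic multitape Turing machines with constant overhead. The converse simulation has overhead $O(\log^g n)$ for an absolute constant $g$ [15, 20].
- If $T'(n+1)=o(T(n))$, then nondeterministic Turing machines accept a language in time $O(T)$ that they cannot accept in time $O(T')$ [24].
- Every language in $\mathrm{NTIME}(T)$ reduces to SAT in time $\tilde O(T)$ [13, 15, 20].

The first two facts give the following lemma.

**Lemma 2.3.** *There is a constant $h$ with $\mathrm{NTIME}(n^2)\not\subseteq\mathrm{NTIME}(n^2/\log^h n)$. Moreover, $\mathrm{NP}\not\subseteq\mathrm{NTIME}(n^3)$.*

Boolean $k\times k$ matrices can be multiplied in time $O(k^{\omega+\varepsilon})$ for every $\varepsilon>0$. It is known that $\omega<2.372$ [26], and a recent preprint gives $\omega\le 9/4$ [21]. Our proofs do not depend on the value of $\omega$.

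## 3. Block systems in $\mathcal{EL}$

Placing one variable between $a$ lower bounds and $a$ upper bounds enforces $a^2$ subsumptions. In $\mathcal{EL}$, each of these subsumptions can express a disjunction. The following definition isolates this effect.

**Definition 3.1.** A *set term* over $[a]$ is a set variable, a singleton $\{q\}$, or a co-singleton $\overline q=[a]\setminus\{q\}$, where $q\in[a]$. A *block* is a pair $(P,Q)$ of finite sets of triples of set terms. A valuation $\alpha$ of the set variables by subsets of $[a]$ *satisfies* this block if

$$\text{for all }u\in P\text{ and }v\in Q\text{ there is an }i\in\{1,2,3\}\text{ with }\alpha(u_i)\supseteq\alpha(v_i).$$

A *block system* is a finite set of blocks, and a *solution* is a valuation satisfying all of them. The *size* of the system is $a+\sum(|P|+|Q|)$.

We also use pairs in blocks. They stand for triples whose last component is repeated.

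**Example 3.2.** Let $y_p,y'_p$ be set variables, for $p$ in some index set, and let $\Pi$ be the set of all pairs $(y_p,y'_p)$. The two *complement blocks* are

$$\bigl(\Pi,\ \{(\{q\},\{q\}):q\in[a]\}\bigr)\qquad\text{and}\qquad\bigl(\{(\overline q,\overline q):q\in[a]\},\ \Pi\bigr).$$

The first says that $\alpha(y_p)\cup\alpha(y'_p)=[a]$ for all $p$. The second says that $\alpha(y_p)\cap\alpha(y'_p)=\emptyset$ for all $p$.

Now suppose that, for $p\in[a]$, the set $\alpha(y_p)$ is the neighbourhood of $p$ in a simple undirected graph on $[a]$, and $\alpha(y'_p)$ is its complement. The *triangle block*

$$\bigl(\{(y'_p,y'_p):p\in[a]\},\ \{(\{q\},y_q):q\in[a]\}\bigr)$$

says that any two vertices are non-adjacent or have no common neighbour. It is therefore satisfied iff the graph is triangle-free.

To translate a block system $\mathcal B$ into $\mathcal{EL}$, fix ground atoms $A_0,\dots,A_{a-1},E_1,E_2,E_3$ that are pairwise incomparable under subsumption. Distinct constants will do. We use variables $F_0,\dots,F_a,G_0,\dots,G_a$ and the equations

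$$F_0\equiv^?\top,\qquad F_{q+1}\equiv^?F_q\sqcap A_q,\qquad G_a\equiv^?\top,\qquad G_q\equiv^?A_q\sqcap G_{q+1}\qquad(q\in[a]).\tag{1}$$

Write $U$ for $F_a$. We translate each set term $u$ into a concept term $\widehat u$. A set variable $y$ becomes a new concept variable $\widehat y$, the singleton $\{q\}$ becomes $A_q$, and $\overline q$ becomes $F_q\sqcap G_{q+1}$. For each set variable we add

$$U\sqsubseteq^?\widehat y.\tag{2}$$

Triples are represented by the atoms

$$\langle C_1,C_2,C_3\rangle:=\exists r.\bigl(\exists r.(E_1\sqcap C_1)\sqcap\exists r.(E_2\sqcap C_2)\sqcap\exists r.(E_3\sqcap C_3)\bigr).$$

For each block $(P,Q)$ we take a new variable $Z$ and add

$$\begin{aligned}\langle\widehat u_1,U,U\rangle\sqcap\langle U,\widehat u_2,U\rangle\sqcap\langle U,U,\widehat u_3\rangle&\sqsubseteq^?Z&&(u\in P),\\ Z&\sqsubseteq^?\langle\widehat v_1,\widehat v_2,\widehat v_3\rangle&&(v\in Q).\end{aligned}\tag{3}$$

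Let $\Gamma_{\mathcal B}$ consist of (1), (2) and (3).

**Lemma 3.3 (Soundness).** *If $\sigma$ is a unifier of $\Gamma_{\mathcal B}$, then $\alpha(y):=\{q:\sigma(\widehat y)\sqsubseteq A_q\}$ defines a solution of $\mathcal B$.*

*Proof.* The equations (1) determine $\sigma(F_q)$ and $\sigma(G_q)$ up to equivalence. By Lemma 2.1 and incomparability,

$$\alpha(u)=\{q:\sigma(\widehat u)\sqsubseteq A_q\}$$

holds for all set terms $u$, and $\sigma(U)$ is not subsumed by any $E_i$. By (1) and (2), we have $\sigma(U)\sqsubseteq\sigma(\widehat u)$. Hence $\sigma(\widehat u)$ is not subsumed by any $E_i$ either.

Consider a block $(P,Q)$ and triples $u\in P$, $v\in Q$. By (3), transitivity and Lemma 2.1, one of the three conjuncts belonging to $u$ has an instance that is subsumed by $\sigma(\langle\widehat v_1,\widehat v_2,\widehat v_3\rangle)$. Suppose it is the $i$-th, and write this instance as $\langle C_1,C_2,C_3\rangle$. Then $C_i=\sigma(\widehat u_i)$. By Lemma 2.1, there is a $j$ with

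$$E_j\sqcap C_j\sqsubseteq E_i\sqcap\sigma(\widehat v_i).$$

As $C_j\not\sqsubseteq E_i$, we get $E_j\sqsubseteq E_i$, and so $j=i$. For each $q\in\alpha(v_i)$ we now have $E_i\sqcap C_i\sqsubseteq A_q$, and therefore $C_i\sqsubseteq A_q$. Thus $\alpha(u_i)\supseteq\alpha(v_i)$. ∎

**Lemma 3.4 (Completeness).** *If $\mathcal B$ has a solution, then $\Gamma_{\mathcal B}$ has a unifier.*

*Proof.* Let $\alpha$ be a solution. Define $\sigma$ on the $F_q,G_q$ according to (1), and put $\sigma(\widehat y)=\bigsqcap_{q\in\alpha(y)}A_q$. Then (1) and (2) are solved, and $\sigma(\widehat u)\equiv\bigsqcap_{q\in\alpha(u)}A_q$ for every set term $u$. For the variable $Z$ of a block $(P,Q)$, put

$$\sigma(Z)=\bigsqcap_{v\in Q}\sigma(\langle\widehat v_1,\widehat v_2,\widehat v_3\rangle).$$

This solves the second line of (3). Given $u\in P$ and $v\in Q$, choose $i$ with $\alpha(u_i)\supseteq\alpha(v_i)$. Then $\sigma(\widehat u_i)\sqsubseteq\sigma(\widehat v_i)$, and $\sigma(U)\sqsubseteq\sigma(\widehat v_j)$ for all $j$. So the instance of the $i$-th conjunct belonging to $u$ is subsumed by $\sigma(\langle\widehat v_1,\widehat v_2,\widehat v_3\rangle)$. This solves the first line. ∎

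**Proposition 3.5.** *Solvability of block systems of size $s$ reduces to $\mathcal{EL}$-unification in time $\tilde O(s)$. One role name and one constant suffice, as do two role names and no constant.*

*Proof.* The problem $\Gamma_{\mathcal B}$ has $O(s)$ equations. Each has constant size if the atoms $A_q,E_i$ are counted as single symbols. It remains to find $a+3$ incomparable atoms of size $O(\log a)$. We index them by binary words $w$ of the same length $\ell=\lceil\log_2(a+3)\rceil$.

With two role names $r_0,r_1$, take $\exists r_{w_1}.\cdots\exists r_{w_\ell}.\top$. With one role name and one constant $A$, take the terms $T_w$ defined by

$$T_\epsilon=\top,\qquad T_{0w}=\exists r.\exists r.(A\sqcap T_w),\qquad T_{1w}=\exists r.(A\sqcap\exists r.T_w).$$

Each $T_w$ is a path of length $2\ell$ with $A$ at exactly $\ell$ positions, and these positions determine $w$. In both cases, Lemma 2.1 gives incomparability. ∎

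## 4. Encoding computations

### 4.1. Runs of ordinary machines

A *matrix property* is a set $V$ of pairs $(W,x)$, where $W$ is a Boolean $a\times a$ matrix, $a\ge2$ is a power of two, and $x=x_0x_1\cdots$ is a binary word of length at most $a$. We pad $x$ to length $a$ with a third symbol. A machine receives $W(p,q)$ in cell $pa+q$, the symbol $x_q$ in cell $a^2+q$, and $a$ in a register. All other cells contain 0. We call $V$ *easy* if a machine without the product instruction accepts it in time $\tilde O(a^2)$.

**Proposition 4.1.** *Let $V$ be easy. Given $a$ and $x$, one can compute in time $\tilde O(a)$ a block system over $[a]$ with distinguished variables $y_p,y'_p$ $(p\in[a])$ that has the following properties. For a valuation $\alpha$, let $W_\alpha(p,q)=1$ iff $q\in\alpha(y_p)$.*

1. *Every solution $\alpha$ satisfies $\alpha(y'_p)=[a]\setminus\alpha(y_p)$ for all $p$.*
2. *The matrices $W_\alpha$ of the solutions are exactly the $a\times a$ matrices $W$ with $(W,x)\in V$.*

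We check memory accesses by sorting [15], and we sort with a routing network [22, 10]. What matters here is that, when time is arranged in a grid, the resulting constraints act separately on rows and columns.

We need the following theorem of Beneš [11]. Every permutation of $[2^d]$ is a composition of $2d-1$ stages, where stage $s$ exchanges some of the pairs $\{t,t\oplus2^{|d-s|}\}$ and fixes all other points.

*Proof.* Let $M$ accept $V$. We may assume that $M$ idles after accepting, and that every step accesses exactly one cell, reading its old value and writing a new one. We prefix each run by $t_0=a^2+a$ steps that load the input into a memory filled with zeros. Choose a power of two $b=\tilde O(a)$, with $b>a$, such that every accepted pair of dimension $a$ has an accepting run of fewer than $ab-t_0$ steps. Let $ab=2^d$, and identify the time $t=pa+q$ with $(p,q)\in[b]\times[a]$.

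*Step 1: Local conditions.* A *record* is a quadruple (address, time, old value, new value). We label each $t\in[ab]$ with a bit $z(t)$, register contents $c(t)$ including the program counter, and records $R_0(t),\dots,R_{2d-1}(t)$. The labels must satisfy four conditions.

- **(L1)** The time entry of $R_0(t)$ is $t$. If $t<a^2$, then $R_0(t)=(t,t,0,z(t))$. If $t=a^2+q$ with $q\in[a]$, then $R_0(t)=(t,t,0,x_q)$.
- **(L2)** The contents $c(t_0)$ are initial and $c(ab-1)$ are accepting. For $t_0\le t<ab-1$, the machine can move from $c(t)$ to $c(t+1)$ with the memory access $R_0(t)$.
- **(L3)** For $1\le s\le2d-1$ and $t'=t\oplus2^{|d-s|}$, the pair $(R_s(t),R_s(t'))$ equals $(R_{s-1}(t),R_{s-1}(t'))$ or its reverse.
- **(L4)** Write $R=R_{2d-1}$. The old value of $R(0)$ is 0. For $t<ab-1$, the pair (address, time) of $R(t)$ lexicographically precedes that of $R(t+1)$. The old value of $R(t+1)$ is the new value of $R(t)$ if their addresses agree, and is 0 otherwise.

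We claim that $(W,x)\in V$ iff there is such a labelling with $z(p,q)=W(p,q)$ for all $p,q\in[a]$. An accepting run provides $c$ and $R_0$, and Beneš's theorem provides layers that sort the records. Conversely, by (L3) the last layer is a permutation of the first. By (L4), each access then reads the value written by the latest earlier access to the same cell, or 0 if there is none. So (L1) and (L2) describe an accepting run on $(W,x)$.

*Step 2: Clauses on rectangles.* Add the bits of $t$ and of $x_q$ to the label of $t=(p,q)$, and call them the *prescribed bits*. The conditions at $t$ can now be evaluated by one Boolean circuit that is the same for all $t$. Its inputs are the labels at

$$t,\qquad t+1\bmod ab,\qquad t\oplus2^i\quad(i\in[d]).\tag{4}$$

As words have $O(\log a)$ bits, this circuit can be constructed in time $\log^{O(1)}a$. Add the values of its gates at $t$ to the label of $t$, and write $\lambda_k(p,q)$ for the $k$-th bit of the resulting label. Correct evaluation with output 1 is expressed by $\log^{O(1)}a$ clauses with at most three literals each.

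On each of the two rectangles $[b]\times[a-1]$ and $[b]\times\{a-1\}$, every map in (4) has the form $(p,q)\mapsto(f(p),g(q))$. Indeed, a bit flip changes only one coordinate. The successor is $(p,q+1)$ on the first rectangle and $(p+1\bmod b,0)$ on the second. Each prescribed bit depends on $p$ alone or on $q$ alone, and so it is fixed by unit clauses on two rectangles.

Repeating literals where necessary, we obtain $\log^{O(1)}a$ requirements of the form

$$\text{for all }p\in I,\ q\in J:\qquad\bigvee_{i=1}^3\ \lambda_{k_i}\bigl(f_i(p),g_i(q)\bigr)=e_i,\tag{5}$$

where $I\subseteq[b]$, $J\subseteq[a]$ and $e_i\in\{0,1\}$.

*Step 3: Blocks.* Introduce set variables $y^{k,e}_p$ for all bit positions $k$, all $e\in\{0,1\}$ and all $p\in[b]$. Add the complement blocks for the pairs $(y^{k,0}_p,y^{k,1}_p)$. The valuations satisfying these blocks correspond bijectively to arbitrary labellings, through

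$$\alpha(y^{k,e}_p)=\{q:\lambda_k(p,q)=e\}.$$

Under this correspondence, (5) is expressed by the block with

$$P=\bigl\{\bigl(y^{k_1,e_1}_{f_1(p)},\,y^{k_2,e_2}_{f_2(p)},\,y^{k_3,e_3}_{f_3(p)}\bigr):p\in I\bigr\},\qquad Q=\bigl\{(\{g_1(q)\},\{g_2(q)\},\{g_3(q)\}):q\in J\bigr\}.$$

This block has at most $a+b$ triples, so the whole system can be written down in time $\tilde O(a)$. Finally, put $y_p=y^{k,1}_p$ and $y'_p=y^{k,0}_p$, where $k$ is the position of the bit $z$. ∎

### 4.2. Matrix products

The zeros of a Boolean matrix product are correct iff a certain tripartite graph is triangle-free. A single large product can therefore be checked by a triangle block. However, a run of cost $T$ may contain $T/k^2$ products of dimension $k$. The disjoint union of their graphs has about $T/k$ vertices, while we can afford only about $\sqrt T$. We let the graphs share vertices, using the construction of Ruzsa and Szemerédi [23].

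**Lemma 4.2.** *For every power of two $L\ge2$ there is a power of two $a$, computable in time $O(L)$, such that $L\le a\le L\cdot2^{O(\sqrt{\log L})}$ and the following holds. Let $H_1,\dots,H_s$ be tripartite graphs, where each part of $H_i$ has $k_i\ge1$ vertices and $4\sum_ik_i^2\le L^2$. Then one can compute, in time $O(a^2)$, a graph on $[a]$ that is triangle-free iff all $H_i$ are.*

*Proof.* By Behrend's construction [9], there is an integer constant $c$ with the following property. Put $\beta=2^{c\lceil\sqrt{\log L}\rceil}$. For each $m\le L$, one can compute in time $O((\beta m)^2)$ an $m$-element set $D\subseteq[\beta m]$ in which $\delta+\delta'=2\delta''$ implies $\delta=\delta'=\delta''$.

Round each $k_i$ up to a power of two by adding isolated vertices. Then $\sum_ik_i^2\le L^2$. Fix a power of two $k\le L$ and put $m=L/k$. At most $m^2$ of the graphs have parts of size $k$.

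Take three copies of $[3\beta m]$, and let the *base graph* on them be the union of the $m^2$ triangles

$$\Delta(j,\delta)=(j,\ j+\delta,\ j+2\delta)\qquad(j\in[m],\ \delta\in D).$$

Any edge of $\Delta(j,\delta)$ determines $j$ and $\delta$, so these triangles are edge-disjoint. There are no other triangles. Indeed, a triangle $(j_1,j_2,j_3)$ has $j_1\in[m]$ and

$$j_2-j_1=\delta,\qquad j_3-j_2=\delta',\qquad j_3-j_1=2\delta''$$

for elements $\delta,\delta',\delta''$ of $D$. These must be equal, and the triangle is $\Delta(j_1,\delta)$.

Replace each base vertex by $k$ vertices. Give each $H_i$ with parts of size $k$ its own triangle $\Delta(j,\delta)$, and draw $H_i$ on the three corresponding groups of vertices. The resulting graph has $9\beta L$ vertices and contains each of these $H_i$. Any triangle in it projects onto some $\Delta(j,\delta)$. By edge-disjointness, its three edges all come from the graph drawn on that base triangle.

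Now take the disjoint union over the $1+\log_2L$ values of $k$. Let $a$ be the least power of two that is at least $9\beta L(1+\log_2L)$, and pad with isolated vertices. ∎

## 5. The decision problem

We begin with the upper bound, which rearranges the test of [5] into two matrix products. Let $\Gamma$ be flat. Let $\mathcal N$ be the set of its non-variable atoms, and let $\mathcal A$ consist of all its atoms and $\top$. Extend an assignment by $S_\top=\emptyset$ and $S_E=\{E\}$ for $E\in\mathcal N$, and regard it as a Boolean $\mathcal A\times\mathcal N$ matrix. If it is acyclic, then

$$\sigma_S(C)\equiv\bigsqcap_{E\in S_C}\sigma_S(E)\qquad(C\in\mathcal A).\tag{6}$$

**Algorithm 5.1.** The input is a flat problem $\Gamma$.

1. Guess an assignment $S$ and check that it is acyclic. Guess a Boolean $\mathcal N\times\mathcal N$ matrix $R$.
2. Compute $H=S\cdot R$ and $I=\neg\bigl((\neg H)\cdot S^{\mathsf T}\bigr)$, where negation is entrywise. Thus $I(C,D)=1$ iff for every $E\in S_D$ there is an $E'\in S_C$ with $R(E',E)=1$.
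3. Whenever $R(E',E)=1$, check that $E'$ and $E$ are the same constant, or that $E'=\exists r.C$ and $E=\exists r.D$ with $I(C,D)=1$.
4. For every equation, every conjunct $D$ on either side, and every $E\in S_D$, check that the other side has a conjunct $C$ with $H(C,E)=1$.

The algorithm accepts if all checks succeed.

**Proposition 5.2.** *$\mathcal{EL}$-unification is in $\mathrm{NTIME}^{\mathrm{mm}}(n^2)$, and in $\mathrm{NTIME}(n^{\omega+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Suppose the algorithm accepts, and put $\sigma=\sigma_S$. We show by induction on the nesting depth of existential restrictions in $\sigma(E)$ that $R(E',E)=1$ implies $\sigma(E')\sqsubseteq\sigma(E)$. For constants this is immediate from Step 3. Otherwise, $E'=\exists r.C$ and $E=\exists r.D$ with $I(C,D)=1$. The instances of the atoms in $S_D$ have smaller depth than $\sigma(E)$. The induction hypothesis and (6) thus give $\sigma(C)\sqsubseteq\sigma(D)$, as required. Step 4 now shows that $\sigma$ is a unifier.

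Conversely, let $\Gamma$ be solvable. Choose $S$ by Theorem 2.2, and put $R(E',E)=1$ iff $\sigma_S(E')\sqsubseteq\sigma_S(E)$. By (6) and Lemma 2.1, the matrices $H$ and $I$ also record exactly the valid subsumptions between instances. By the same lemma, all checks succeed.

After parsing and flattening, which take time $O(n^2)$, there are $O(n)$ atoms and conjuncts. Step 2 uses two products, which we pad to square matrices of dimension $O(n)$. In Step 4 we form, for each side of an equation, the union of its rows in $S$ and the union of its rows in $H$. This costs $O(n)$ per conjunct. Everything except the products therefore takes time $O(n^2)$. ∎

**Proposition 5.3.** *Let $e\ge2$ be rational.*

1. *Every language in $\mathrm{NTIME}(n^e)$ reduces to $\mathcal{EL}$-unification in time $\tilde O(n^{e/2})$.*
2. *Every language in $\mathrm{NTIME}^{\mathrm{mm}}(n^e)$ reduces to $\mathcal{EL}$-unification in time $n^{e/2}\cdot2^{O(\sqrt{\log n})}$.*

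*Either signature of Proposition 3.5 suffices.*

*Proof.* Let $K$ be the language and $M$ a machine or mm-machine for it. Choose a constant multiple $T(n)$ of $\lceil n^e\rceil$ such that every member of $K$ of length $n\ge1$ has an accepting run of cost at most $T(n)$. For an input $x$ of length $n$, let $L$ be the least power of two with $L^2\ge4T(n)$. Note that $L\ge n$.

(1) Let $V$ consist of the pairs $(W,x)$ where $x\in K$ and $W$ has dimension $L$. This property is easy. Apply Proposition 4.1 with $a=L$, and then Proposition 3.5.

(2) Obtain $a$ from $L$ by Lemma 4.2. An ordinary machine can simulate $M$ up to cost $T(n)$ as follows. When $M$ asks for the product of $k\times k$ matrices $B_1,B_2$, the simulation guesses a result $B_3$. For each entry $B_3(i,l)=1$, it guesses a $j$ and checks that $B_1(i,j)=B_2(j,l)=1$. It also records a graph on three copies of $[k]$. The edges between parts 1 and 2 are given by $B_1$, those between parts 2 and 3 by $B_2$, and those between parts 1 and 3 by $\neg B_3$. All this takes $O(k^2)$ steps. Once the ones have been checked, $B_3$ is the correct product iff the recorded graph is triangle-free.

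Hence $x\in K$ iff some simulation accepts and records only triangle-free graphs. The part sizes of the recorded graphs satisfy $\sum k_i^2\le T(n)$, so Lemma 4.2 combines them into one graph on $[a]$.

Let $V$ consist of the pairs $(W,x)$ such that $W$ is the adjacency matrix of the combined graph of some accepting simulation on $x$. This property is easy, since it does not require triangle-freeness. Take the block system of Proposition 4.1 and add the triangle block of Example 3.2. The resulting system has size $\tilde O(a)$ and is solvable iff $x\in K$. Proposition 3.5 finishes the reduction. ∎

**Theorem 5.4.** *The following statements hold for $\mathcal{EL}$-unification. They also hold for its restrictions to one role name and one constant, and to two role names and no constant.*

1. *The problem is complete for $\mathrm{NTIME}^{\mathrm{mm}}(n^2)$ under reductions computable in time $n^{1+o(1)}$.*
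2. *There is a constant $c$ such that it is not in $\mathrm{NTIME}(n^2/\log^cn)$.*
3. *It is not in $\mathrm{NTIME}^{\mathrm{mm}}(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Statement (1) follows from Propositions 5.2 and 5.3.

For (2), take $K\in\mathrm{NTIME}(n^2)\setminus\mathrm{NTIME}(n^2/\log^hn)$ from Lemma 2.3. It reduces to our problem in time $O(n\log^jn)$ for some $j$. If our problem were in $\mathrm{NTIME}(n^2/\log^{2j+h}n)$, then $K$ would be in $\mathrm{NTIME}(n^2/\log^hn)$.

For (3), suppose the problem is in $\mathrm{NTIME}^{\mathrm{mm}}(n^{2-\varepsilon})$. We may assume that $\varepsilon$ is rational and less than 1. Let $e\ge2$ be rational. By Proposition 5.3(2), every language in $\mathrm{NTIME}^{\mathrm{mm}}(n^e)$ is accepted by an mm-machine in time $n^{(e/2)(2-\varepsilon)+o(1)}$. Since $(e/2)(2-\varepsilon)\le e-\varepsilon$, we obtain

$$\mathrm{NTIME}^{\mathrm{mm}}(n^e)\subseteq\mathrm{NTIME}^{\mathrm{mm}}(n^{e-\varepsilon/2}).$$

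Finitely many applications bring any exponent down to at most 2. Hence $\mathrm{NP}\subseteq\mathrm{NTIME}^{\mathrm{mm}}(n^2)$. But multiplying matrices naively shows that $\mathrm{NTIME}^{\mathrm{mm}}(n^2)\subseteq\mathrm{NTIME}(n^3)$, because $\sum k_i^3\le(\sum k_i^2)^{3/2}$. This contradicts Lemma 2.3. ∎

The lower bounds carry over to every problem that contains $\mathcal{EL}$-unification as a special case. Examples are unification modulo acyclic or cycle-restricted TBoxes [5, 3] and dismatching [4]. For translations into SAT, we obtain the following characterization.

**Corollary 5.5.** *The following three sets of real numbers $e\ge1$ have the same infimum $\nu$, and $2\le\nu\le\omega$:*

1. *the $e$ such that $\mathcal{EL}$-unification is in $\mathrm{NTIME}(n^e)$;*
2. *the $e$ such that $\mathcal{EL}$-unification reduces to SAT in time $O(n^e)$;*
3. *the $e$ such that $\mathrm{NTIME}^{\mathrm{mm}}(n^2)\subseteq\mathrm{NTIME}(n^e)$.*

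*Proof.* SAT is accepted in nondeterministic time $\tilde O(n)$, and for rational $e$ every language in $\mathrm{NTIME}(n^e)$ reduces to SAT in time $\tilde O(n^e)$. So the first two infima agree. The first and third agree by Theorem 5.4(1). The bounds on $\nu$ follow from Theorem 5.4(2) and Proposition 5.2. ∎

## 6. $\mathcal{EL}$-unification problems without small unifiers

An *acyclic TBox* is a finite set of definitions $Z\doteq C$ with distinct left-hand sides and no cyclic dependencies. It *represents* the substitution that maps each variable to its full expansion. We allow it to define auxiliary names, but not the constants of the problem.

By Theorem 2.2, every solvable problem has a unifier represented by a TBox with $O(n^2)$ symbols. Theorem 5.4 does not rule out much smaller TBoxes, since these might be expensive to check. We now rule them out directly.

**Theorem 6.1.** *There are a constant $c$ and solvable $\mathcal{EL}$-unification problems of arbitrarily large length $n$ such that every acyclic TBox representing a unifier has at least $n^2/\log^cn$ symbols. These problems use one role name and an unbounded number of constants.*

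The idea is to force every unifier to contain a dense matrix without large all-ones submatrices. The choice of the matrix follows Grinchuk's argument for circulant matrices, and the final count is Nechiporuk's argument for OR-circuits. Both are discussed in [17].

*Proof.* Let $a=2^d$ and $k=2d+1$, with $d$ so large that $a/2\ge k^3$. For $x\in\{0,1\}^a$, put $W_x(p,q)=x_{p\oplus q}$.

Call a pair $(I,J)$ of $k$-element subsets of $[a]$ *free* if the $k^2$ values $p\oplus q$, for $p\in I$ and $q\in J$, are distinct. For random $x$, the probability that $W_x$ is all ones on some free pair is at most $a^{2k}2^{-k^2}=2^{-k}<1/2$. With probability at least $1/2$, the word $x$ has at least $a/2$ ones. So we can fix an $x$ with at least $a/2$ ones and no all-ones free pair.

Then $W_x$ has no all-ones submatrix with $k$ rows and $k^3$ columns. Indeed, given its row set $I$, we could greedily select $k$ of its columns that form a free pair with $I$. Each selected column $q$ excludes only the at most $k^2$ columns $q\oplus p\oplus p'$ with $p,p'\in I$.

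The set of all pairs $(W_x,x)$ is an easy matrix property. Let $\mathcal B$ be the block system of Proposition 4.1 for our $x$, and form $\Gamma_{\mathcal B}$ with constants as the atoms $A_q,E_i$. This problem is solvable, and its length satisfies $a\le n\le\tilde O(a)$.

Let a TBox represent a unifier $\sigma$. By (1), (2) and Lemma 2.1, each $\sigma(\widehat y_p)$ is a conjunction of constants $A_q$ and possibly $\top$. By Lemma 3.3, the constant $A_q$ occurs in it iff $W_x(p,q)=1$. Draw an edge from each defined name to each name in its definition. Then $A_q$ is reachable from $\widehat y_p$ iff $W_x(p,q)=1$.

For a name $Z$, let $I(Z)$ be the set of all $p$ such that $Z$ is reachable from $\widehat y_p$. Let $J(Z)$ be the set of all $q$ such that $A_q$ is reachable from $Z$. The matrix $W_x$ is all ones on $I(Z)\times J(Z)$.

For each entry $W_x(p,q)=1$, choose a path from $\widehat y_p$ to $A_q$. Since $|J(\widehat y_p)|\ge k^3$ and $|J(A_q)|=1$, the path has an edge $Z\to Z'$ with

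$$|J(Z)|\ge k^3>|J(Z')|.$$

Charge the entry to this edge. We have $|I(Z)|<k$, and all entries charged to the edge lie in $I(Z)\times J(Z')$. Each edge is therefore charged at most $k^4$ times. Since $W_x$ has at least $a^2/2$ ones, there are at least $a^2/(2k^4)$ edges. ∎

**Remark 6.2.** This separates unification from matching, where one side of each equation is ground. Every solvable matching problem has a solution with $O(n)$ symbols, as an argument in the style of [18] shows.

Let $\sigma$ be a solution, and consider an equation $D\equiv^?C$ with $C$ ground. Each top-level atom $E$ of $C$ subsumes $\sigma(D')$ for some top-level atom $D'$ of $D$. If $D'$ is a variable, give $E$ to this variable. If $D'$ is an existential restriction, continue with the arguments of $D'$ and $E$. Let $\theta(X)$ be the conjunction of all atoms given to $X$, over all equations. These atoms occupy disjoint parts of the input, so $\theta$ has linear size. By construction, $\theta(D)\sqsubseteq C$. Since $\sigma(X)\sqsubseteq\theta(X)$ for all $X$, we also have $C\sqsubseteq\sigma(D)\sqsubseteq\theta(D)$.

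## 7. The cost of exhaustive search

Trying all assignments decides a flat problem with $k$ atoms in deterministic time $2^{O(k^2)}n^{O(1)}$. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. It implies that formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [16].

To encode $m$ clauses with $O(\sqrt m)$ atoms, we use harmonious colourings [19], which serve a similar purpose in [2]. We include the short proof of the case we need.

**Lemma 7.1.** *A graph with $m$ vertices and maximum degree at most 3 can be properly coloured, in polynomial time and with $O(\sqrt m)$ colours, so that no two edges carry the same pair of colours.*

*Proof.* Let $s=\lceil\sqrt m\rceil$ and colour greedily. When colouring $v$, avoid

- the at most 9 colours used within distance two of $v$;
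- the at most $s$ colours that have already been used $s$ times;
- for each coloured neighbour $u$ of $v$, the at most $3s$ colours that occur next to a vertex with the colour of $u$.

Thus $10s+10$ colours suffice. By the first rule, the colouring is proper and the newly coloured edges carry distinct pairs. By the third rule, none of these pairs has occurred before. ∎

**Theorem 7.2.** *Assuming ETH, solvability of flat $\mathcal{EL}$-unification problems with $k$ atoms cannot be decided in deterministic time $2^{o(k^2)}n^{O(1)}$, even if there is only one role name.*

*Proof.* Take a 3-CNF formula with $m$ clauses. Replace the occurrences of each repeated propositional variable by new variables, linked by a cycle of implications. The incidence graph of variables and clauses then has $O(m)$ vertices and maximum degree at most 3, and no clause contains a variable twice. Let $\chi$ be a colouring from Lemma 7.1, with colours in $[\ell]$.

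We use constants $A_i$ and concept variables $Y_i,N_i$ for $i\in[\ell]$. The problem consists of

$$\begin{aligned}N_i&\equiv^?\textstyle\bigsqcap_{j\ne i}A_j&&\text{for each }i\in[\ell],\\ \textstyle\bigsqcap_{x\text{ occurs in }c}Y_{\chi(x)}&\sqsubseteq^?A_{\chi(c)}&&\text{for each clause }c,\\ \exists r.N_{\chi(c)}\sqcap\exists r.N_{\chi(c')}&\sqsubseteq^?\exists r.Y_{\chi(x)}&&\text{if }x\text{ is positive in }c\text{ and negative in }c'.\end{aligned}$$

It is flat and has at most $5\ell=O(\sqrt m)$ atoms. It suffices to show that it is solvable iff the formula is satisfiable.

Given a satisfying truth assignment, define $\sigma(N_i)$ by the first line. Let $\sigma(Y_i)$ be the conjunction of all $A_{\chi(c)}$ such that $c$ has a true literal whose variable has colour $i$. This solves the second line. In a constraint of the third kind, one of the two literals of $x$ is false, say the one in $c$. No other edge carries the colours $\chi(x),\chi(c)$, so $A_{\chi(c)}$ is not a conjunct of $\sigma(Y_{\chi(x)})$. Hence $\sigma(N_{\chi(c)})\sqsubseteq\sigma(Y_{\chi(x)})$, and the constraint is solved.

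Conversely, given a unifier $\sigma$, select the literal of $x$ in $c$ whenever $\sigma(Y_{\chi(x)})\sqsubseteq A_{\chi(c)}$. By the second line, every clause has a selected literal. Suppose that opposite literals of $x$ are selected in $c$ and $c'$. By the third line and Lemma 2.1, we may assume that

$$\sigma(N_{\chi(c)})\sqsubseteq\sigma(Y_{\chi(x)})\sqsubseteq A_{\chi(c)}.$$

This contradicts the first line. So all selected literals can be made true together. ∎

## 8. Consequences for semilattices with monotone operators

Let $\mathit{SLmO}$ be the equational theory of semilattices $(\wedge,1)$ with unary operators $f$ satisfying $f(x\wedge y)\wedge f(y)=f(x\wedge y)$. Reading $\sqcap$, $\top$ and $\exists r$ as $\wedge$, $1$ and an operator turns equivalence of concept terms into equality modulo $\mathit{SLmO}$ [25; 5, Section 7]. This translation only renames symbols, so Theorem 5.4 applies.

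**Corollary 8.1.** *Suppose there is at least one operator and one free constant, or there are at least two operators. Then unification modulo $\mathit{SLmO}$ is complete for $\mathrm{NTIME}^{\mathrm{mm}}(n^2)$ under reductions computable in time $n^{1+o(1)}$. For some constant $c$, it is not in $\mathrm{NTIME}(n^2/\log^cn)$.*

## 9. Conclusion

The quadratic table guessed by the algorithm of Baader and Morawska reflects a real feature of $\mathcal{EL}$-unification. Up to polylogarithmic factors, every nondeterministic algorithm needs as much time as it takes to write this table, and some problems need acyclic TBoxes of the same size to describe any unifier. Under ETH, searching through all tables is optimal in terms of the number of atoms, up to a constant factor in the exponent.

For mm-machines, the optimal exponent is exactly 2. For ordinary machines and for translations into SAT, we have only located it in the interval $[2,\omega]$. By Corollary 5.5, the remaining gap does not depend on any further property of $\mathcal{EL}$. Closing it amounts to determining how much Boolean matrix products can speed up nondeterministic computation.
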